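# Last-Mile Delivery at Every Capacity: Polylogarithmic Guarantees under Gravity-Model Demand

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Last-mile delivery (LMD) asks for courier routes that serve $n$ pickup-and-delivery requests with both small makespan and small total latency. Known worst-case ratios grow polynomially with the courier capacity $c$, and the Exponential Time Hypothesis excludes a deterministic polylogarithmic ratio. We show that this barrier disappears when only the *pairing* of origins with destinations is random.

Let an adversary choose the metric, all origins, all destinations, the couriers' locations and a common capacity. Let the pairing follow the gravity model with power-law distance decay. We give a polynomial-time algorithm whose plan is, with high probability, within a polylogarithmic factor of optimal for makespan, total latency and every monotone symmetric norm of the latencies at once. The factor does not depend on $c$.

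In metrics of bounded doubling dimension the result extends to every demand pattern that is smooth at the scale of a trip. There, for unit weights, we also approximate the expected total travel time within $O(\log^3(2c)\log n)$, compared with the classical worst-case ratio $O(\sqrt c\log n)$.

## 1. INTRODUCTION

A delivery platform saves time by letting requests share a courier. Zeng, Tong and Chen [21] formalized the resulting planning task as the LMD problem, in which one plan should minimize both the makespan of the couriers and the total latency of the requests. They asked for a guarantee that holds in practical cases, and in particular one that does not need a special value of the capacity. Existing work leaves two gaps.

**Limitation 1.** *Worst-case guarantees deteriorate with the capacity.* The $O(\log n)$ ratio stated in [21] treats $c$ as a constant and hides the factor $\sqrt c$ of Charikar and Raghavachari [6]. By recent hardness results [23], a polylogarithmic ratio for all capacities needs some assumption on the input.

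**Limitation 2.** *Average-case guarantees randomize the geography.* Probabilistic analyses [8, 17, 18] draw Euclidean locations from a fixed distribution. Real requests concentrate at restaurants, warehouses and buildings, with very uneven density, on a road network.

We keep the whole geography adversarial and randomize only which origin sends to which destination. The pairing follows the gravity model, the standard model of trip distribution [20], so short trips may be much more likely than long ones. The algorithm is not told the distribution, only constants that bound its regularity.

Our contributions are the following. They hold for unit weights and any common capacity; Sec. 5.5 treats weights and moderately unequal capacities.

- **Every metric.** Under gravity demand with decay exponent $\gamma$, one plan approximates the makespan within $O(\log^{7+8\gamma}n)$ and the total latency within $O(\log^{10+8\gamma}n)$, with high probability. For one courier and a uniformly random pairing, the ratios are $O(\log^3n)$ and $O(\log^4n)$ (Theorem 3).
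- **Bounded doubling dimension, including the plane.** For every smooth demand pattern, the ratios are $O(\log^4n)$ and $O(\log^5n)$ (Theorem 3). A separate plan approximates the expected total travel time within $O(\log^3(2c)\log n)$ (Theorem 4).
- **A new lower bound on routes.** We group origins and destinations separately, without looking at the pairing. We then show that no route shares rides much better than the products of these groups do (Lemma 6).

These are asymptotic results. The exponents are not optimized, and we report no experiments.

Sec. 2 defines the problem and Sec. 3 reviews earlier work. Sec. 4 reduces LMD to a subproblem, which Sec. 5 solves. Sec. 6 derives the guarantees for each demand model, and Sec. 7 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

All locations lie in a metric space $(V,\mathsf d)$ and may coincide. The closed ball of radius $s$ around $x$ is $\mathrm{Ball}(x,s)$.

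**Definition 1 (Requests and couriers).** A request $r$ has an origin $o_r$, a destination $d_r$ and *length* $|r|=\mathsf d(o_r,d_r)$. There are $n\ge2$ requests and $m\le n$ couriers. Courier $w$ starts at $o_w$ and carries at most $c$ requests at a time. We may assume $c\le n$.

**Definition 2 (Route).** A *route* is a walk that picks up some requests and later delivers each of them, within the capacity and without unloading elsewhere. A *tour* is a closed route. The *ride* of a request is the distance it spends on board. A route is *$T$-bounded* if every ride is at most $T$.

Deleting requests and shortcutting increases no length, ride or delivery time. The rides of a route of length $L$ sum to at most $cL$.

A *plan* gives each courier a route from $o_w$, so that every request is served. The *latency* of a request is its delivery time. The *makespan* is the largest latency, and the *total latency* is the sum of the latencies.

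We use three published tools, each of which runs in polynomial time.

- **(F1) $k$-MST [10].** Given a finite metric, a number $v$ and optionally a root, one can find a tree on $v$ points (containing the root) whose length is at most twice the minimum.
- **(F2) Padded partitions [1].** Given $O(n)$ points and $\Delta>0$, one can sample a partition into parts of diameter at most $\Delta$ with the following property. For each $x$, with probability at least $3/4$, $\mathrm{Ball}(x,\Delta/\eta)$ lies in one part. Here $\eta=O(\log n)$.
- **(F3) Sparse partitions [14].** Given $O(n)$ points and $s>0$, one can find a partition into cells of diameter $O(s\log n)$ such that every ball of radius $s$ around a point meets at most $\chi=O(\log n)$ cells. In bounded doubling dimension, the Voronoi cells of an $s$-net give $\chi=O(1)$.

### 2.2 Problem Definition

**Definition 3 (Random pairing).** An adversary fixes the metric, the couriers, $c$, a list $X$ of $n$ origins, a list $Y$ of $n$ destinations, and an *affinity* $\omega:X\times Y\to(0,\infty)$. A bijection $\pi:X\to Y$ is drawn with probability proportional to $\prod_{x}\omega(x,\pi(x))$. The requests are the pairs $(x,\pi(x))$. The algorithm sees everything except $\omega$.

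**Definition 4 (Demand models).** Let $A,\kappa\ge1$, $\gamma\ge0$ and $\varepsilon\in(0,1/2]$ be constants.

1. The demand is *gravity demand* if $\omega(x,y)\le A\max(s/s',s'/s)^\gamma\,\omega(x',y')$ whenever $s=\mathsf d(x,y)$ and $s'=\mathsf d(x',y')$ are positive.
2. The demand is *smooth* if, whenever $\mathsf d(x,y)>0$ and both $\mathsf d(x,x')$ and $\mathsf d(y,y')$ are at most $\varepsilon\,\mathsf d(x,y)$,
$$\omega(x,y)\,\omega(x',y')\le\kappa\,\omega(x,y')\,\omega(x',y).\tag{1}$$

Gravity demand includes $\omega=(1+\mathsf d)^{-\gamma}$, with each entry perturbed adversarially by a bounded factor. Constant $\omega$ gives the uniformly random pairing. Gravity demand is smooth, but smooth demand may also depend on direction and district.

**Example 1.** Draw $n$ requests independently, with probability proportional to $\mu(o)\nu(d)(1+\mathsf d(o,d))^{-\gamma}$, for arbitrary unknown $\mu$ and $\nu$. List the destinations in random order and condition on the two lists. The factors $\mu$ and $\nu$ are the same for every pairing, so we obtain gravity demand in the sense of Definitions 3 and 4.

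**Definition 5 (Approximation).** A plan is an *$(\alpha_1,\alpha_2)$-approximation* if its makespan is at most $\alpha_1$ times the optimum, and every monotone symmetric norm of its latencies is at most $\alpha_2$ times the optimum for that norm. Total latency is one such norm. All optima refer to the realized requests.

**Example 2.** The classical lower bounds, the spanning tree length and $\sum_r|r|/c$, are too weak for this model. Take a unit star in which each leaf holds either $c$ origins or $c$ destinations. Both bounds are $O(n/c)$. Fix $c$, let $n$ grow, and pair uniformly. With high probability, any $j\le4c$ requests touch at least $j$ leaves. A stretch of a route with $4c$ pickups completes at least $3c$ of them, so one courier needs time $\Omega(n)$.

**Hardness Results.** For adversarial pairings, the Exponential Time Hypothesis excludes a deterministic polynomial-time ratio of $c^{1/(\log\log c)^a}$, for some constant $a$. This holds even for one courier on a star with $O(c)$ leaves [23]. The number of requests can be made polynomial in the number of locations at a constant loss [12], so polylogarithmic ratios are excluded too.

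## 3. RELATED WORK

**(1) Heuristic Algorithms.** Practical systems rely on insertion [19] and on metaheuristics [13]. Zeng et al. [21] combine insertion with a tree embedding and a doubling travel budget. We keep their two objectives and the doubling budget, which goes back to minimum latency routing [2]. We use none of their theorems.

**(2) Approximation Algorithms.** For one courier, the algorithm of [6] with the embedding of [9] has ratio $O(\sqrt c\log n)$. The same ratio holds for the total travel time of many couriers [15, 22]. Gupta et al. [12] relate the problem to Steiner $k$-forest, for which $\sqrt k$ is optimal under the Strongish Planted Clique Hypothesis [16]. In terms of the number of locations, Zhao and Xiao [23] obtain $\tilde O(|V|^{1/4})$. A polylogarithmic ratio for makespan is known when goods may be unloaded on the way [11].

Grouping requests by a pair of clusters appears in [6]. The closest construction to ours is in [23], which greedily forms source blocks and destination blocks on a tree and examines their products. Our groups also depend on a spatial resolution, and our analysis of them is probabilistic.

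**(3) Probabilistic Analyses.** Stein [18], Daganzo [8] and Olsen [17] study random Euclidean requests. Our model is semi-random in the spirit of Blum and Spencer [3]. We know of no earlier subpolynomial ratio for unrestricted capacity in general metrics, even for one courier and a uniformly random pairing.

## 4. FRAMEWORK FOR LMD PROBLEM

### 4.1 Basic Idea

We work in phases with growing budgets $T$. Phase $T$ takes time $T\cdot\mathrm{polylog}\,n$. The number of requests it misses is at most $\mathrm{polylog}\,n$ times the number that any plan misses by time $T$. Within a phase, we split the demand into pieces on which the pairing is nearly uniform.

**Definition 6 (Zoning).** A *zone pair* $(P,Q)$, with $P\subseteq X$ and $Q\subseteq Y$, is *$\kappa$-flat* if (1) holds for all $x,x'\in P$ and $y,y'\in Q$. For $\sigma\ge1$, a *layer* of scale $\ell$ is a family of $\kappa$-flat zone pairs whose sets $P\cup Q$ have diameter at most $\ell$ and mutual distance at least $\ell/\sigma$.

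A *$(q,p,\sigma,\kappa)$-zoning* for $T$ is a set of at most $q$ layers, with scales in $(0,\sigma T]$ and chosen independently of $\pi$, such that:

- every $(x,y)$ with $T/n<\mathsf d(x,y)\le T$ lies in some $P\times Q$;
- no $(x,y)$ lies in more than $p$ of these sets.

The *block* $B$ of a zone pair is the set of requests from $P$ to $Q$. Let $X_B$ and $Y_B$ be its origins and destinations, and let $N_B=|B|$. Conditioned on $X_B$ and $Y_B$, the pairing between them again follows Definition 3.

**Definition 7 (Menu).** Let $h$ be an integer with $2^h\ge2\max(N_B,c)$. A *menu* for $(B,T,h)$ is a list of $100T$-bounded tours on requests of $B$. It is *good* if the following holds. For every $T$-bounded route of length $L$ that serves all but $u$ requests of $B$, the menu contains a tour that serves all but at most $7hu$ of them and has length at most
$$\alpha_0\,(L+N_BT/2^h),\qquad\text{where }\alpha_0=C_0\kappa^2h^3.$$

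Here $C_0$ is an absolute constant. Theorem 2 in Sec. 5 computes a menu that is good with probability at least $1-2^{-10h}$. We assume this for now.

### 4.2 Framework Details

**Selection.** A *site* $i$ has a set of requests, an *anchor* $z_i\in V$, and a nondecreasing cost function $f_i$. Whenever $f_i(v)$ is finite, we know a tour from $z_i$ of length at most $f_i(v)$ that serves at least $v$ of the site's requests.

**Lemma 1.** *Consider sites with disjoint request sets, and a quota $v$. Suppose that some sites and numbers $v_i$ with $\sum v_i\ge v$ can be chosen so that a tree joining their anchors, plus $\sum f_i(v_i)$, costs $K$. Then a polynomial-time procedure $\mathrm{Select}(v)$ returns a tour of length at most $8K$ that serves at least $v$ requests. It consists of site tours joined by empty travel.*

*Proof.* Attach to each anchor $z_i$ a new path, with a terminal $(i,j)$ at depth $f_i(j)$ for each $j\ge1$ of finite cost. The assumed solution gives a tree of length at most $K$ that contains an anchor and $v$ terminals. Doubling and shortcutting gives a tree of length at most $2K$ on these points alone.

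Trying every anchor as the root in (F1), we find such a tree of length at most $4K$. Expand its edges into shortest paths. If $(i,v_i')$ is its terminal of largest index at site $i$, then it pays $f_i(v'_i)$ on the path of that site, and $\sum v_i'\ge v$. The rest of it connects the anchors. Walk around that part, using each edge at most twice, and run the site tours on the way. ∎

**Algorithm Details.** Put $h=\lceil\log_2 2n\rceil$. Let $\mathcal T$ be the set of powers of two that lie in $[s,4ns)$ for some positive distance $s$ between two input locations. Then $|\mathcal T|=O(n^2h)$.

In phase $T$, each nonempty block of a layer of scale $\ell$ is a site, anchored at one of its origins. Its cost $f(v)$ is $2\ell$ plus the length of the shortest tour in its menu that serves at least $v$ requests. We add one *short layer*. In it, each request with $|r|\le T/n$ is a site with anchor $o_r$ and cost $2|r|$.

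We partition the locations by (F3) with radius $2\sigma T$. For a cell $Z$, let $W_Z$ be the set of couriers within distance $2\sigma T$ of $Z$. Let $D=C_1\alpha_0\sigma T$ for a sufficiently large constant $C_1$.

**Algorithm 1: Framework**

1. Serve at time zero every request whose two ends coincide with a courier's location.
2. For each $T\in\mathcal T$ in increasing order, each layer, and each cell $Z$ with $W_Z\neq\emptyset$:
   - Run Select on the sites of the layer that are anchored in $Z$. Keep the tour of the largest quota among those of length at most $D|W_Z|$.
   - Cut this tour into $|W_Z|$ intervals of length at most $D$. Each courier of $W_Z$ serves the requests picked up in one interval, in the order of the tour, and returns to its initial location.
3. Append any request that is still unserved. Keep only the earliest service of each request, and shortcut.

**Complexity Analysis.** There are polynomially many menus and calls to Select, so the running time is polynomial.

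### 4.3 Approximation Analysis

**Theorem 1.** *Given a $(q,p,\sigma,\kappa)$-zoning for every $T\in\mathcal T$, with probability $1-O(qn^{-6})$ Algorithm 1 is an $(\alpha_1,\alpha_2)$-approximation with*
$$\alpha_1=O(q\chi\sigma\kappa^2\log^3n),\qquad\alpha_2=O(\alpha_1\,p\log n).$$

The proof has three steps. Lemma 2 bounds the duration of a phase, Lemma 3 bounds what it misses, and we then compare sorted latencies.

There are at most $|\mathcal T|qn$ menus, and each fails with probability at most $n^{-10}$. From now on we assume that all of them are good.

**Lemma 2.** *Each courier spends at most $\alpha T$ in phase $T$, where $\alpha=O(q\chi\sigma\alpha_0)$.*

*Proof.* The selected tours are $100T$-bounded. So the requests picked up in one interval are served within a stretch of length $D+100T$. Their stops are within $O(h\sigma T)=O(D)$ of the courier's initial location. A courier lies in at most $\chi$ sets $W_Z$, and there are at most $q+1$ layers. ∎

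**Lemma 3.** *If some plan delivers all but $u$ requests by time $T$, then phase $T$ serves all but at most $8phu$ requests.*

*Proof.* Keep only the requests that the plan delivers by time $T$, so each of its routes has length at most $T$. Fix a layer of scale $\ell$ and a cell $Z$. Shortcut the routes to the blocks of this layer that are anchored in $Z$. A courier with a remaining stop is within $T+\ell\le2\sigma T$ of an anchor, so it belongs to $W_Z$. If $W_Z$ is empty, the plan serves nothing in these blocks, so suppose it is not.

A *run* is a maximal sequence of consecutive stops of one courier in one block. Consecutive runs are at least $\ell/\sigma$ apart. A courier with $j$ runs therefore has $j\ell\le\sigma T+\ell\le2\sigma T$.

For each block $B$, shortcut every route to $B$ and concatenate the results. This gives one $T$-bounded route. Let $L_B$ be its length and $u_B$ the number of requests of $B$ that it misses. Its runs are joined by hops of length at most $\ell$, so
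$$\sum_BL_B\le3\sigma T|W_Z|.$$

For each visited block, take the tour promised by Definition 7. Since $\sum_B N_B\le n\le 2^h$, the site costs of these tours sum to $O(\alpha_0\sigma T|W_Z|)$.

To join the anchors, use the couriers' routes, one link of length at most $\ell$ per run, and one link from each courier to a fixed point of $Z$. This costs $O(h\sigma T|W_Z|)$.

By Lemma 1, Select meets the combined quota within length $D|W_Z|$. The algorithm therefore misses at most $7h\sum_Bu_B$ requests of these blocks. A request lies in at most $p$ blocks, so the sum over all layers and cells is at most $7hpu$.

In the short layer the site costs sum to at most $2T$. The same connection argument shows that we miss no more short requests than the plan does. Every request that lies in no layer is longer than $T$, so the plan misses it too. These two kinds contribute at most $u$. ∎

*Proof of Theorem 1.* Sort our latencies as $e_1\ge\dots\ge e_n$, and those of any other plan as $e^*_1\ge\dots\ge e_n^*$. Put $M=8ph$, and let $e_j=0$ for $j>n$. We claim that
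$$e_{M(i-1)+1}\le4\alpha\,e_i^*\quad\text{for all }i.\tag{2}$$

If $e_i^*=0$, Step 1 gives $e_i=0$, and (2) follows. Otherwise $e_i^*$ is a sum of at most $2n$ distances, so some $T\in\mathcal T$ lies in $[e_i^*,2e_i^*)$. The other plan misses at most $i-1$ requests by time $T$. By Lemma 2, phase $T$ ends by time $2\alpha T$. By Lemma 3, at most $M(i-1)$ requests remain then. This proves (2).

The case $i=1$ bounds the makespan. For a norm, split $e$ into the $M$ vectors $(e_{M(i-1)+j})_i$ with $1\le j\le M$. By (2), each is at most $4\alpha e^*$ in every coordinate. Hence $\|e\|\le4\alpha M\|e^*\|$. ∎

## 5. ALGORITHM FOR ONE BLOCK

Fix a $\kappa$-flat zone pair with block $B$, and condition on $X_B$ and $Y_B$. Write $N=N_B$. Fix $T$ and $h$ as in Definition 7.

### 5.1 Preprocessing

A *level* is a pair $(\rho,k)$ of a trip length and a load. Its *resolution* $\delta=\rho/k$ is the intended cost per request.

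A *skeleton* is a sequence $p_0,\dots,p_k$ of points of $X_B\cup Y_B$, with repetitions allowed, whose total length is at most $2\rho$. Its *tube* is $\bigcup_i\mathrm{Ball}(p_i,2\delta)$. There are at most $(2N)^{k+1}\le e^{2hk}$ tubes.

The stops of any walk of length at most $2\rho$ on $X_B\cup Y_B$ lie in one tube. To see this, keep the first stop, and keep each stop that comes more than $2\delta$ after the last one kept.

We now partition $X_B$ and $Y_B$ separately into *groups*. Let $a(x)$ be the size of the group of $x$.

**Lemma 4.** *For each level, $X_B$ can be partitioned in polynomial time, without using the pairing, so that:*

1. *any $k+1$ points of a group lie on a closed walk of length at most $48\rho$;*
2. *every tube $U$ satisfies $\sum_{x\in X_B\cap U}1/a(x)\le2h$.*

*The same holds for $Y_B$.*

The proof combines a greedy choice of balls, as in [5], with the harmonic analysis of greedy set cover [7].

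*Proof.* Let $S$ be the set of points that are not yet grouped. We extract one group as follows.

Repeatedly choose a ball of radius $2\delta$, centered in $X_B\cup Y_B$, that contains the most uncovered points of $S$. Call those points an *atom*. When $S$ is covered, move each point to the center of its atom. Run (F1) on the moved points for every cardinality. The largest set whose returned tree has length at most $20\rho$ is the next group.

Any $k+1$ of its points are joined by a tree of length at most $20\rho+2\delta(k+1)\le24\rho$. This proves (1).

We claim that the group has at least $|S\cap U|/2$ points, for every tube $U$. Partition $S\cap U$ into sets $S_i\subseteq\mathrm{Ball}(p_i,2\delta)$. For $i=0,\dots,k$, consider the points of $S_i$ outside the atoms marked so far. If there are any, mark the earliest-created atom that contains one of them. All these points were uncovered when that atom was created, so the atom has at least as many points as they do.

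Let $E$ be the union of the marked atoms. Then
$$|E|\ge|(S\cap U)\setminus E|\ge|S\cap U|-|E|.$$
The atom marked at step $i$ has its center within $4\delta$ of $p_i$. So the marked centers lie on a path of length at most $2\rho+8\delta k=10\rho$. The claim now follows from (F1).

Thus, when $i$ points of $U$ are ungrouped, the next group has size at least $i/2$. The sum in (2) is at most $\sum_{i\le N}2/i\le2h$. ∎

### 5.2 Basic Idea

A *tile* is the product of an origin group and a destination group. A tile that holds at least $k$ requests supports trips of length $O(\rho)$ with load $k$, provided its two groups are close. We place each request at the first level where its tile is full enough.

A tile may receive only a few requests, because the others were placed earlier. It still needs a whole trip. We charge this trip to *all* requests of the tile. A route that collects many such charges would have to contain an unusually dense set of requests, and a random pairing has no such set.

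### 5.3 Algorithm GTS

The algorithm has three steps: **G**rouping, **T**iling and **S**election.

**Levels.** The algorithm guesses a bound $t$ on the rides. Start with $\rho_0=T/2^h$, and let $k_0$ be the largest power of two that is at most $c$. Double $\rho$ until it equals $t$. Then halve $k$ until it equals the smallest power of two that is at least $40h$.

This gives levels $(\rho_j,k_j)$ for $j=0,\dots,J$, with the following properties:

- $J\le2h$ and $\delta_j=2\delta_{j-1}$;
- $k_j>c/2$ whenever $\rho_j<t$;
- $\rho_J=t$ and $k_J<80h$.

If $k_0<40h$, we use no levels.

Let $n_j(r)$ be the number of requests of $B$ in the level-$j$ tile of $r$. Call $r$ *admissible* at level $j$ if $|r|\le\rho_j$ and $n_j(r)\ge k_j$.

**Algorithm 2: GTS.** Start with a menu that holds the empty tour. For each $t\in\{T/2^h,T/2^{h-1},\dots,T\}$:

1. *Grouping.* At each level, partition $X_B$ and $Y_B$ by Lemma 4.
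2. *Tiling.* Place each request in its tile at the first level where it is admissible.
   - A level-$j$ tile with $v\ge1$ placed requests is a site. Its anchor is the origin of one of them, and its cost is $100\rho_j\lceil v/k_j\rceil$ for every quota up to $v$.
   - An unplaced request with $|r|\le t$ is a *single* site, with anchor $o_r$ and cost $2|r|$.
3. *Selection.* Add $\mathrm{Select}(v)$ to the menu for every feasible quota $v$.

The cost of a tile site is achievable. Let $r$ be its anchor request, and split the placed requests into loads of at most $k_j$. For each load, collect it on a closed walk from $o_r$, move to $d_r$, deliver it on a closed walk, and return to $o_r$. By Lemma 4 this takes at most $98\rho_j$. In particular, all tours of the menu are $100T$-bounded.

**Complexity Analysis.** GTS is deterministic and makes polynomially many calls to (F1).

### 5.4 Approximation Analysis

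**Theorem 2.** *The menu of GTS is good with probability at least $1-2^{-10h}$.*

Lemma 5 gives two properties of the pairing. Lemma 6 turns them into a bound for every tube. We then charge the sites to an arbitrary route.

**Lemma 5.**

1. *Any $f$ given pairs in $X_B\times Y_B$ are all requests with probability at most $(e\kappa/N)^f$.*
2. *Let $G\subseteq X_B$, $G'\subseteq Y_B$ and $\lambda=|G||G'|/(4\kappa N)$. Then $G\times G'$ holds fewer than $\lambda$ requests with probability at most $e^{-\lambda/4}$.*

*Proof.* Condition on the partners of $i$ origins. Let $x$ be another origin, and let $y,y'$ be unmatched destinations. Swapping the partners of $y$ and $y'$ is a bijection between the events $\pi(x)=y$ and $\pi(x)=y'$. By (1), it changes probabilities by a factor of at most $\kappa$. So each unmatched destination is the partner of $x$ with probability between $1/(\kappa(N-i))$ and $\kappa/(N-i)$.

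The probability in part 1 is therefore at most $\kappa^f(N-f)!/N!\le(e\kappa/N)^f$, or zero if the pairs do not form a matching.

For part 2, reveal the partners of $G$ one at a time. Note that $\lambda\le|G'|/4$. While fewer than $\lambda$ partners lie in $G'$, the next one does so with probability at least $|G'|/(2\kappa N)$. The failure probability is thus at most the probability that a binomial variable of mean $2\lambda$ is below $\lambda$. The Chernoff bound gives $e^{-\lambda/4}$. ∎

The *pressure* of a request at level $(\rho,k)$ is $\min\{1,k/n(r)\}$, where $n(r)$ is the number of requests in its tile. Put $\Gamma=90\kappa^2h^2$.

**Lemma 6.** *Let $k\ge40h$. With probability at least $1-2^{-12h}$, for every tube, the requests with both ends in it have total pressure at most $\Gamma k$.*

*Proof.* The groups do not depend on the pairing, so the numbers
$$z(x,y)=\min\Big\{1,\frac{4\kappa kN}{a(x)a(y)}\Big\}$$
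are fixed. Apply Lemma 5(2) to every tile with $\lambda\ge k$. Except with probability $N^2e^{-k/4}$, every request $(x,y)$ then has pressure at most $z(x,y)$. In tiles with $\lambda<k$ this is automatic, since $z=1$ there.

Fix a tube $U$. By Lemma 4(2),
$$\sum_{x\in X_B\cap U}\ \sum_{y\in Y_B\cap U}z(x,y)\le4\kappa kN\Big(\sum_x\frac1{a(x)}\Big)\Big(\sum_y\frac1{a(y)}\Big)\le16\kappa kNh^2.$$

Let $\Sigma_U$ be the sum of $z$ over those pairs in $U$ that are requests. We use $e^z\le1+(e-1)z$ for $z\in[0,1]$, expand the product, and apply Lemma 5(1) to each term:
$$\mathbb E\,e^{\Sigma_U}\le\prod_{x,y}\Big(1+(e-1)z(x,y)\frac{e\kappa}N\Big)\le e^{80\kappa^2h^2k}.$$

By Markov's inequality, $\Sigma_U>\Gamma k$ has probability at most $e^{-10h^2k}$. A union bound over the tubes gives a total failure probability of at most
$$N^2e^{-k/4}+e^{2hk-10h^2k}\le2^{-12h}.\qquad∎$$

*Proof of Theorem 2.* At most $(h+1)^2\le4^h$ distinct levels occur over all guesses. So Lemma 6 holds for all of them with probability at least $1-2^{-10h}$. Assume this.

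Take any $T$-bounded route of length $L$, shortcut to its stops in $B$. Let it serve $S\subseteq B$ and miss $u$ requests. Consider the smallest guess $t\ge\min(L,T)$. Every ride is at most $t$, and $t\le2L+\rho_0$.

If there are no levels, then $c<80h$. The single sites of $S$ cost at most $2cL$, and the route joins their anchors. Lemma 1 finishes this case. Assume now that there are levels.

**Lower bound on the route.** Let $\psi_j(r)=k_j/n_j(r)$ if $r$ is admissible at level $j$, and $\psi_j(r)=1$ otherwise. We claim that
$$\Psi_j:=\delta_j\sum_{r\in S}\psi_j(r)\le2\Gamma(L+t).\tag{3}$$

Suppose first that the ride of $r$ is at most $\rho_j$. Then $\psi_j(r)$ is its pressure. Both its ends lie in a window $[i\rho_j,(i+2)\rho_j]$ of the route, for an integer $0\le i\le L/\rho_j$. The stops in a window lie in one tube. By Lemma 6, these requests contribute at most
$$\delta_j(L/\rho_j+1)\Gamma k_j=\Gamma(L+\rho_j).$$

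Longer rides occur only if $\rho_j<t$, and then $k_j>c/2$. There are at most $cL/\rho_j$ of them, so they contribute at most $2L$. This proves (3).

**Choosing sites.** Call a single site *supported* if its request is in $S$. Call a tile site *supported* if $S$ contains at least half of its placed requests and at least half of all requests in its tile.

An unsupported tile site has at most twice as many placed requests as its tile has requests outside $S$. The tiles of one level are disjoint. Every unplaced request of $S$ is a supported single site. So the supported sites contain all but at most $2(J+1)u+u\le7hu$ requests of $B$.

**Upper bound on their cost.** A level-$j$ site with $v$ placed requests costs at most $100(\rho_j+\delta_jv)$. We bound three sums over the supported sites.

- *The terms $\rho_j$.* Let the tile hold $n'\ge k_j$ requests. At least $n'/2$ of them are in $S$, and each has $\psi_j\ge k_j/n'$. They contribute at least $\delta_jk_j/2=\rho_j/2$ to $\Psi_j$. So at level $j$ these terms sum to at most $2\Psi_j$.
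- *The terms $\delta_jv$.* A request placed at level $j\ge1$ has $\psi_{j-1}=1$, and at least $v/2$ of the placed requests are in $S$. So these terms sum to at most $4\Psi_{j-1}$. At level $0$ they sum to at most $N\rho_0$.
- *Single sites.* Each has $\psi_J=1$ and costs at most $2t=2k_J\delta_J$. Together they cost at most $160h\Psi_J$.

By (3), the supported sites have total cost
$$F=O\big(h\Gamma(L+t)+N\rho_0\big)=O\big(\kappa^2h^3(L+NT/2^h)\big).$$

Each supported site contains a request of $S$. The origin of that request lies on the route, and its distance to the anchor is at most the cost of the site. So a tree of length at most $L+F$ joins the anchors. By Lemma 1, the menu contains a tour of length at most $8(L+2F)$ that misses at most $7hu$ requests. ∎

### 5.5 Discussions

**(1) Unequal capacities.** Theorem 1 is unchanged if the capacities differ by a factor $\Phi\le h^2$. Run the algorithm with the smallest capacity. The capacity of the comparison route enters only in the two bounds on its total ride, which grow by the factor $\Phi$. The first remains $O(h^3L)$, and the second becomes $2\Phi L\le\Gamma L$, so (3) still holds.

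**(2) Weights.** Let the adversary attach a weight in $(0,c]$ to each origin, where $c$ is now a common weight capacity. For $0\le i<h-1$, class $i$ holds the weights in $(c/2^{i+1},c/2^i]$, and class $h-1$ holds the rest. Any $2^i$ requests of class $i$ fit together, and no route carries more than twice as many. Split each layer into $h$ layers by the class of the origin, and use the count capacity $2^i$ in class $i$. By the previous remark, both ratios of Theorem 1 grow by a factor $O(\log n)$.

**(3) Exponential decay.** Some regularity of $\omega$ is needed. Take a unit star whose origin leaves and destination leaves are disjoint, and prescribe any pairing. Add a tiny $\xi$ to the distance of each prescribed pair, and $2\xi$ to the distance between any other two points. This is a metric. Let $\omega=e^{-b\mathsf d}$ with $b\xi\ge3\ln n$. A different pairing is drawn with probability at most $\sum_{j\ge2}n^jn^{-3j}=O(n^{-4})$. Exponential decay at an unrestricted rate therefore reproduces adversarial pairings.

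## 6. GUARANTEES FOR THE DEMAND MODELS

**Theorem 3.** *For unit weights and any common capacity, a polynomial-time algorithm returns, with probability $1-O(1/n)$, an $(\alpha_1,\alpha_2)$-approximation as follows.*

| | Metric | Demand | Couriers | $\alpha_1$ | $\alpha_2$ |
|---|---|---|---|---|---|
| (a) | any | gravity | many | $O(\log^{7+8\gamma}n)$ | $O(\log^{10+8\gamma}n)$ |
| (b) | bounded doubling dimension | smooth | many | $O(\log^4n)$ | $O(\log^5n)$ |
| (c) | any | uniform pairing | one | $O(\log^3n)$ | $O(\log^4n)$ |

*The hidden constants depend on $A,\gamma$ in (a), and on $\varepsilon,\kappa$ and the dimension in (b). The algorithm for (a) is randomized.*

*Proof.* For (a) and (b), we cover the pairs at distance in $(s,2s]$, for each $s=T/2,T/4,\dots,T/2^h$.

**(a)** By (F2), sample independent partitions $\Pi_1$ and $\Pi_2$ with diameter bounds $3\eta s$ and $s$. Color each part of $\Pi_2$ red or blue at random. Call $x$ *safe* if $\mathrm{Ball}(x,s)$ lies in one part of $\Pi_1$ and $\mathrm{Ball}(x,s/\eta)$ lies in one part of $\Pi_2$.

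In each part of $\Pi_1$, let $P$ be the safe red origins and $Q$ the safe blue destinations. All distances from $P$ to $Q$ lie in $(s/\eta,3\eta s]$. So $(P,Q)$ is $\kappa$-flat with $\kappa=A^2(3\eta^2)^{2\gamma}$. Different zone pairs are more than $s$ apart, so they form a layer with $\sigma=3\eta$.

Let $\mathsf d(x,y)\in(s,2s]$. Then $x$ and $y$ lie in different parts of $\Pi_2$. The layer covers $(x,y)$ if three events occur:

- $\mathrm{Ball}(x,3s)$ lies in one part of $\Pi_1$;
- each of the two balls of radius $s/\eta$ lies in one part of $\Pi_2$;
- $x$ is red and $y$ is blue.

This has probability at least $\frac34\cdot\frac12\cdot\frac14$. So $O(\log n)$ independent layers per scale cover all pairs, for all $T\in\mathcal T$, with probability $1-O(1/n)$. Apply Theorem 1 with $p\le q=O(\log^2n)$, with $\sigma,\chi=O(\log n)$, and with $\kappa=O(\log^{4\gamma}n)$.

**(b)** We use well-separated pairs, as in [4]. Take the Voronoi cells of an $(\varepsilon s/4)$-net. For each ordered pair of cells that contains an origin and a destination at distance in $(s,2s]$, let $P$ be the origins of the first cell and $Q$ the destinations of the second.

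Both sets have diameter at most $\varepsilon s/2$, and all distances between them lie in $[s/2,3s]$. By smoothness, $(P,Q)$ is $\kappa$-flat. By the doubling property, only $O(1)$ other zone pairs come within distance $s$ of it. Greedy coloring gives $O(1)$ layers of scale $3s$, with $\sigma=3$.

A pair $(x,y)$ occurs at no more than three scales, and at most once at each. Apply Theorem 1 with $q=O(\log n)$, $p=3$ and $\chi=O(1)$.

**(c)** In phase $T$, use the one zone pair formed by the origins and destinations in $\mathrm{Ball}(o_w,T)$. It is $1$-flat, and it contains every request that can be delivered by time $T$. Among the tours in its menu of length at most $2\alpha_0T$, run the one that serves the most requests. By Theorem 2, Lemmas 2 and 3 hold with $\alpha=O(h^3)$ and $p=1$. The proof of Theorem 1 then applies. ∎

For total travel time, the objective of [6, 15, 22], three of the logarithms depend only on the capacity.

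**Theorem 4.** *Assume bounded doubling dimension, smooth demand, unit weights and a common capacity $c$. Let $\mathrm{OPT}$ be the minimum total travel time of the couriers. A polynomial-time algorithm returns a plan whose expected total travel time is $O(\log^3(2c)\log n)\cdot\mathbb E[\mathrm{OPT}]$.*

*Proof.* Build the layers of Theorem 3(b) for all powers of two $s$ that yield a zone pair. Let $\Lambda\le\mathrm{OPT}$ be the largest request length. Serve each request with $|r|\le\Lambda/n$ on its own tour, at total cost at most $2\Lambda$. The other requests lie in the $O(\log n)$ layers with $\Lambda/(2n)\le s<\Lambda$.

We compute one complete tour for each block of these layers. We reach all tours by walking around a minimum forest that joins the origins to the couriers. This forest has length at most $\mathrm{OPT}$.

Fix a layer, of scale $\ell=3s$. Its requests have length at least $\ell/6$. Define $L_B$ from an optimal plan as in Lemma 3. A route of length $L$ with $j\ge1$ runs has $j\ell\le3L+\ell\le9L$. Hence
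$$\sum_BL_B\le10\,\mathrm{OPT},\qquad L_B\ge\frac{N_B\ell}{6c}.$$

The locations of a block can be split into at most $g=(2c)^{O(1)}$ sets of diameter at most $\ell/c$. There are two cases.

*Case 1: $N_B\ge cg^2$.* Form loads of at most $c$ requests whose origins share a set and whose destinations share a set. At most $N_B/c+g^2\le2N_B/c$ loads are needed, and each costs $O(\ell)$. The total is $O(L_B)$.

*Case 2: $N_B<cg^2$.* Run GTS with $T=2N_B\ell$ and $h=\lceil\log_2(2cN_B)\rceil=O(\log2c)$. The comparison route has $2N_B$ stops, so it is $T$-bounded. Also $N_BT/2^h\le6L_B$. A good menu therefore contains a complete tour of length $O(\log^3(2c))L_B$. We use the shortest complete tour in the menu, or serve the requests one at a time at cost at most $2N_B\ell$, whichever is cheaper.

Blocks in Case 1 and blocks with good menus cost $O(\log^3(2c)\log n)\,\mathrm{OPT}$ in total.

Conditioned on $X_B$ and $Y_B$, a menu fails with probability at most $2^{-10h}\le1/c$. Each request lies in at most three blocks over all scales. So the expected cost of all failures is at most
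$$\mathbb E\sum_B\frac{2N_B\ell}{c}\le\frac{36}c\,\mathbb E\sum_r|r|\le36\,\mathbb E[\mathrm{OPT}].\qquad∎$$

## 7. CONCLUSION

For couriers of a common capacity, gravity demand with power-law decay removes the polynomial dependence on that capacity. This holds in every metric, for arbitrary locations, and for makespan and total latency in one plan. Three questions remain open: whether a constant ratio is possible under a uniformly random pairing, whether the guarantees extend to arbitrarily different capacities, and whether they can be obtained in near-linear time.
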